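# The Complexity of Safe Contingent Planning with Learned Action Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a STRIPS action model is learned from partially observed trajectories, the EPI-SAM algorithm of Juba, Le and Stern hands the remaining uncertainty to a conformant planner, or to a contingent planner if the agent can observe fluents while acting. We determine how far the contingent version can be improved, for grounded domains and agents that must be safe in every model consistent with the data. If each fluent is either always or never observed during execution, the problem is PSPACE-complete. With reliable sensors that depend on the action, deciding whether a safe plan tree exists is NEXP-complete. If sensor readings may be lost, approximating the best guaranteed success probability is EXPSPACE-complete. The last two lower bounds hold when all fluents but one are always visible. When each value is observed with probability $p$ during execution, the worst-case space needed for planning is $p^{-\Theta(1)}$, and the worst-case memory of a near-optimal safe agent is $1/p$ bits. Both of these bounds are unconditional and hold up to factors polynomial in the input size.

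## 1 Introduction

Safe action model learning [Stern and Juba, 2017] uses observed trajectories to produce plans that cannot fail in the true, unknown domain. Juba et al. [2023] (see also Le et al. [2024]) extend it to trajectories with masked states. Their algorithm EPI-SAM runs in polynomial time and encodes the unresolved effects as hidden fluents of a conformant planning problem. They also propose using the encoding for *contingent* planning, in which the agent reacts to what it sees during execution. They do not analyze the cost of solving the resulting problem.

One might expect a much cheaper formulation to exist. The true domain is deterministic, has no conditional effects, and is described by polynomially many bits. Perhaps the learned problem could be compiled into classical planning, or at least into planning with full observability.

In this paper, we show that the answer depends sharply on the agent's sensors. Table 1 lists our results, each with an upper and a lower bound.

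| Observations during execution | Task | Complexity |
|---|---|---|
| Each fluent always or never shown | Find a safe plan tree | PSPACE-complete |
| Reliable, depending on the action | Find a safe plan tree | NEXP-complete |
| Arbitrary probabilities | Approximate the value | EXPSPACE-complete |
| Each value shown with probability $p$ | Approximate the value | $p^{-\Theta(1)}$ space |
| Each value shown with probability $p$ | Act near-optimally | $1/p$ bits of memory |

Table 1: Worst-case bounds. The first two rows refer to deciding existence. The last two ignore factors polynomial in the input size.

The first row is a baseline, and includes the case in which all domain fluents are visible. Hiding *one* fluent after some actions gives the second row. Letting *one* sensor reading be lost with probability $1/2$ gives the third. Since PSPACE $\ne$ EXPSPACE, no polynomial-time compilation to classical planning preserves the best success probability, even approximately. The last two rows concern random masking, the main example of bounded concealment in Juba et al. [2023]. They show that a lower bound on the observation rate also controls the cost of planning and acting.

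Our lower bounds use chosen training sets, as the problem definition of Juba et al. allows. They do not conflict with those authors' sample complexity theorem, which concerns large random training sets. The hard instances in the last two rows have superpolynomially small $p$, as our upper bounds show they must.

## 2 Background and Problem Definition

A domain has a set $F$ of Boolean fluents and a set $A$ of action names. An *action model* $M$ gives every action a precondition and an effect, both consistent sets of literals. An action is applicable in the states that satisfy its precondition. It makes its effect true and leaves the other fluents unchanged.

A model is *consistent* with a partially observed trajectory if the masked values can be filled in to give an execution of that model. We write $V$ for the set of models consistent with all trajectories in a given set $\mathcal T$, and assume $V\ne\emptyset$. Clearly $|V|=2^{O(|A||F|)}$. Membership in $V$ is testable in polynomial time, by trying both initial values for each trajectory and fluent.

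**Definition 2.1 (Sensor).** A *sensor* is a table $\rho:A\times F\to[0,1]$ of rationals written in binary. After action $a$, the new value of each fluent $f$ is shown independently with probability $\rho(a,f)$. A sensor is *reliable* if all entries are 0 or 1. It is *random masking at rate $p$* if all entries equal $p$. It is *$p$-bounded* if each fluent is either never shown, or shown after every action with probability at least $p$.

Random masking at rate $p$ has bounded concealment parameter $\eta=p^2$ in the sense of Juba et al. [2023].

**Definition 2.2 (Safe contingent planning).** An instance is a tuple $\langle F,A,\mathcal T,\rho,I,G\rangle$, with initial state $I$ and goal $G$. Its length is $n$. A *policy* uses its past actions, observations and private coins to choose an action, or to stop with *done* or *quit*. It is *safe* if, in every $M\in V$, it never attempts an inapplicable action and says *done* only in goal states. Let $\mathrm{suc}(\sigma,M)$ be the probability that policy $\sigma$ says *done* in $M$. The *value* of $\sigma$ is $\min_{M\in V}\mathrm{suc}(\sigma,M)$, and $\mathrm{val}$ is the supremum of the values of safe policies.

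A *strong solution* is a finite, deterministic, safe plan tree that always ends with *done*. An agent whose readings can all be lost may have to give up, so for such sensors we study $\mathrm{val}$ instead. The *gap problem* is to distinguish $\mathrm{val}\ge2/3$ from $\mathrm{val}\le1/3$.

EPI-SAM's encoding describes a slightly different family of models. It ranges over the effects of the models in $V$, and imposes every precondition that occurs in any of them [Juba et al., 2023, Lemmas 4.2 and 4.3]. Our results also hold for that family. The upper bounds use only its size and a polynomial-time membership test, and the two families behave identically on our hard instances.

Classical planning is PSPACE-complete [Bylander, 1994]. Conformant planning is EXPSPACE-complete [Haslum and Jonsson, 1999], and non-deterministic contingent planning is 2-EXP-complete [Rintanen, 2004]. Those hardness proofs design the hidden dynamics freely, whereas here the only hidden object is a fixed STRIPS model. Nguyen et al. [2011] compile STRIPS models with possible effects into conformant probabilistic planning, without sensing. Our hard instances are incomplete models of that kind.

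The closest work is by Safra and Tennenholtz [1994]. For planning while learning, they prove NP-completeness when states and candidate behaviors are listed explicitly, and state PSPACE-hardness for succinct representations. Bonet [2009] proves NP-completeness for deterministic POMDPs of polynomial diameter. We borrow their bound on the size of plan trees, and Safra and Tennenholtz's idea of recording an assignment by eliminating candidates. What is new in Section 3 is that a few unknown STRIPS effects supply exponentially many candidates that can be eliminated one at a time.

Work on multi-environment MDPs and POMDPs [van der Vegt et al., 2023, Brice et al., 2026, Bovy et al., 2026] lists the environments explicitly and generally allows stochastic dynamics. Using interactive proofs to show that stochastic problems are hard to approximate goes back at least to Condon et al. [1997]. In Section 4 we must do this when the only randomness is the loss of readings.

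## 3 Reliable Sensors

**Theorem 3.1.** *Deciding whether an instance with a reliable sensor has a strong solution is NEXP-complete. Hardness holds even if all fluents but one are shown after every action, and the training trajectories have one step each, start in fully observed states, and are masked by the same sensor.*

The idea is to use the agent's knowledge as a memory of exponential size. The agent writes to this memory by performing an experiment. It reads from the memory by taking an action that is safe only after that experiment. All our lower bounds go through the following game.

**Definition 3.2 (Ticket game).** A *ticket game* is a classical problem $\langle F_0,A_0,I_0,G_0\rangle$ with a known model, in which $k\ge1$ fluents $x_1,\dots,x_k$ form an *address* and some actions are labeled *probe* or *use*. The address of a step is the value of $x$ in the resulting state. A player executes applicable actions, subject to two rules.

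- A probe step issues a permanent ticket for its address with probability $\theta$, independently of the past. The player is told the outcome.
- A use step is permitted only if its address has a ticket.

The player wins by reaching $G_0$. Let $\omega_\theta$ be the supremum of the winning probabilities. Let $Q$ bound the number of labeled steps in any applicable action sequence.

We describe ticket games as non-deterministic programs with probe and use instructions, in which the player makes the choices. If the program has polynomial workspace, the standard STRIPS encoding of Turing machines [Bylander, 1994] gives a game of polynomial size.

**From Ticket Games to Planning.** Fix a ticket game and an integer $j\ge0$. Add the fluents $z$, $g$, *idle*, *prb*, $at_0,\dots,at_k$ and $y_1,\dots,y_j$. Initially $I_0$, $z$ and *idle* hold, and the other new fluents are false. The goal is $g$. Table 2 gives the actions.

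| Action | Precondition | Effect |
|---|---|---|
| unlabeled $a\in A_0$ | $pre(a)$, *idle* | $\mathit{eff}(a)$, $z$ |
| probe $a\in A_0$ | $pre(a)$, *idle* | $\mathit{eff}(a)$, $\neg z$, ¬*idle*, $at_0$, *prb* |
| use $a\in A_0$ | $pre(a)$, *idle* | $\mathit{eff}(a)$, $\neg z$, ¬*idle*, $at_0$, ¬*prb* |
| $b_{i,v}$ for $1\le i\le k$, $v\in\{0,1\}$ | $at_{i-1}$, $x_i=v$ | $\neg at_{i-1}$, $at_i$, **unknown effect on $z$** |
| $tick_i$ for $1\le i\le j$ | $at_k$, *prb*, $y_1,\dots,y_{i-1}$, $\neg y_i$ | $\neg y_1,\dots,\neg y_{i-1}$, $y_i$ |
| *look* | $at_k$, *prb*, $y_1,\dots,y_j$ | $\neg at_k$, *idle*, $\neg y_1,\dots,\neg y_j$ |
| *pass* | $at_k$, ¬*prb*, $z$ | $\neg at_k$, *idle* |
| *escape* | *idle*, $\neg z$ | ¬*idle*, $g$ |
| *finish* | *idle*, $G_0$ | ¬*idle*, $g$ |

Table 2: The actions of the reduction.

A labeled action with address $x$ starts a *block*. It clears $z$ and forces the sequence $b_{1,x_1},\dots,b_{k,x_k}$. A use block then ends with *pass*. A probe block ends with a *wait* of exactly $2^j$ steps, namely $2^j-1$ counter increments followed by *look*.

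A *variant* is a model obtained by letting each $b_{i,v}$ add $z$, delete $z$, or leave it unchanged. Within one variant, the value of $z$ at the end of a block depends only on the block's address. We need two kinds of variants.

- In $M^*$, every $b_{i,v}$ adds $z$. Here $z$ is true whenever *idle* is, so *escape* is never applicable.
- In $M_x$, the actions $b_{1,x_1},\dots,b_{k,x_k}$ leave $z$ unchanged and the other $b_{i,v}$ add it. Here $z$ is false after a block's $b$-actions exactly when its address is $x$.

For each action, $\mathcal T$ contains two one-step trajectories of $M^*$. Both start in a state satisfying the action's precondition. The fluents that the precondition does not mention are all false in one and all true in the other. Only the value of $z$ after each $b_{i,v}$ is masked.

Every variant is consistent with $\mathcal T$. Conversely, let $M\in V$. Its preconditions are subsets of those in Table 2, since every other literal is false in one of the two starting states. For each fluent and each value of it that the precondition permits, the data show the resulting value, except for $z$ under $b_{i,v}$. So $M$ agrees with some variant on every transition that the variant permits. It therefore suffices to check safety and success in the variants.

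A *leak* is a step $b_{i,v}$ after which $z$ is shown. An address is *ticketed* once $z$ has been shown during the wait of a probe block with that address.

**Lemma 3.3.** *Suppose the sensor shows $z$ with probability $q>0$ after each $tick_i$ and* look*, and with probability at most $\lambda$ after each $b_{i,v}$. Its other entries are arbitrary. Let $\theta=1-(1-q)^{2^j}$.*

*(a) In $M^*$, before the first leak, a safe policy executes* pass *only at ticketed addresses.*

*(b) $\omega_\theta\le\mathrm{val}\le\omega_\theta+kQ\lambda$.*

*Proof.* (a) Consider a first violation, at address $x$. We compare the preceding history with the same actions in $M_x$. All fluents other than $z$ agree. The value of $z$ agrees after every action of $A_0$, since these actions set it. It also agrees after the waits and passes of blocks with addresses other than $x$, where it is true in both models.

No earlier *pass* had address $x$, since this is the first violation. No wait with address $x$ showed $z$, and there was no leak. So the history is executable in $M_x$ and has positive probability there. But *pass* is now inapplicable in $M_x$, contradicting safety.

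(b) For the first inequality, take a strategy for the game. The policy follows it, reporting a ticket whenever a wait shows that $z$ is true. If a wait shows that $z$ is false, the policy completes the block, executes *escape*, and says *done*. If the strategy wins, it executes *finish* and says *done*.

This policy is safe in every variant, because a ticket for $x$ proves that $z$ is true at the end of every block with address $x$. Each wait shows $z$ with probability $\theta$ in every variant. The run can thus be coupled with a play of the game, which it leaves only to succeed by *escape*. Its success probability is at least the strategy's winning probability.

For the second inequality, let $\sigma$ be safe. The player simulates $\sigma$ in $M^*$, drawing the masking coins himself. At each probe block he plays the probe, and draws the coins of the wait conditioned on whether he received a ticket. He plays a use step when $\sigma$ executes the corresponding *pass*, and gives up at the first leak. By (a), his moves are permitted.

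In $M^*$ the policy can succeed only through *finish*, so the player wins whenever $\sigma$ succeeds without a leak. There are at most $kQ$ steps $b_{i,v}$. Hence $\omega_\theta\ge\mathrm{suc}(\sigma,M^*)-kQ\lambda$. □

*Proof of Theorem 3.1.* Membership is proved in Section 7.1. For hardness we use Succinct 3SAT, which is NEXP-complete [Papadimitriou, 1994, Chapter 20]. Its input is a circuit that, given the binary index of a clause, outputs the clause's three literals. The question is whether the described formula is satisfiable.

Let addresses be literals. The program first loops over the variables, chooses one literal of each, and probes it. It then loops over the clauses, chooses one literal of each, and uses it. Take $j=0$ and the sensor that shows everything except $z$ after the $b_{i,v}$. Then $\theta=1$ and $\lambda=0$.

If the formula is satisfiable, a fixed finite play wins, and the policy built in Lemma 3.3 is a strong solution. Otherwise no play wins, so $\mathrm{val}=0$. □

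## 4 Unreliable Sensors

With a reliable sensor, each model follows a single branch of the plan tree, which keeps the tree exponential in size. Lost readings allow many branches for the same model.

**Theorem 4.1.** *The gap problem is EXPSPACE-complete. Hardness holds even if all fluents but one are always shown, and the sensor is reliable except for one entry equal to $1/2$.*

We would like to simulate a game against a fair coin. The obstacle is that an extra ticket never hurts the player: if tickets for both "heads" and "tails" arrive, he chooses between them. We instead let him choose from a sparse random subset of many possible challenges. This calls for a game in which only a few challenges per round can help a dishonest player.

**Lemma 4.2 [Shamir, 1992, Shen, 1992].** *For a closed quantified Boolean formula $\Phi$ of length at most $N$, where $N\ge2$, and any $\ell\ge1$, there is a protocol with $N^2$ rounds. In each round a prover sends $(N+1)\ell$ bits and then receives a challenge from $\{0,1\}^\ell$. A deterministic verifier judges the transcript in time $\mathrm{poly}(N,2^\ell)$.*

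*(i) If $\Phi$ is true, some prover is accepted for all sequences of challenges.*

*(ii) If $\Phi$ is false, each partial transcript ending in a prover message determines at most $N$* lucky *challenges, and every accepted transcript contains a lucky challenge.*

This is Shen's protocol over the field of size $2^\ell$, padded with ignored rounds. Property (ii) is its usual soundness argument, known as round-by-round soundness [Canetti et al., 2019]. Each message is a univariate polynomial of degree at most $N$. If it differs from the correct polynomial, the lucky challenges are the points where the two agree, and otherwise there are none. A false claim that passes the round's check produces another false claim unless the challenge is lucky. The final claim is checked directly.

**Lemma 4.3.** *Let $L$ be decidable in space $2^{\nu}$, where $\nu\ge|w|$ is a polynomial in the input length $|w|$. From $w$ one can construct, in polynomial time, a ticket game with $k=O(\nu)$ and $Q=2^{O(\nu)}$ such that, for every $\theta\in[1/2,3/4]$,*
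$$w\in L\ \Rightarrow\ \omega_\theta\ge0.9,\qquad w\notin L\ \Rightarrow\ \omega_\theta\le0.05 .$$

*Proof.* The standard reduction [Stockmeyer and Meyer, 1973] gives, in time $2^{O(\nu)}$, a formula $\Phi_w$ of length at most $N=2^{O(\nu)}$ that is true exactly when $w\in L$. Let $u=O(\nu)$ be the least integer with $N^3(3/4)^u\le1/20$. We use Lemma 4.2 with $\ell=2u$.

*Memory.* The program uses $C=2^{O(\nu)}$ one-bit cells. It writes each cell once, before any read of that cell. To write $\beta$ in cell $i$, it probes the address $(\mathrm{cell},i,\beta)$ exactly $\lceil\log_2(20C)\rceil$ times. To read cell $i$, the player chooses $\beta$ and uses $(\mathrm{cell},i,\beta)$. A read can never return the wrong bit. With probability at least $19/20$, every write obtains a ticket, and then all reads are possible.

*Rounds.* Round $t$ has three stages.

1. The player chooses the prover's message bit by bit and writes it.
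2. For every $c\in\{0,1\}^{2u}$ and $1\le i\le u$, the program probes $(\mathrm{chal},t,c,i)$ once. Call $c$ *available* if all $u$ of its probes issue tickets.
3. The player chooses $c$, uses all $u$ of its addresses, and writes $c$ as the challenge.

*Verification.* A fixed deterministic one-tape machine, given $w$ and the transcript, constructs $\Phi_w$ and runs the verifier in time $2^{O(\nu)}$. The program writes this machine's computation table into fresh cells. The first row is obtained from $w$ and the transcript cells. Each later entry is a fixed function of three entries in the preceding row, which the program reads. The program reaches its goal exactly when the table is accepting.

Apart from $w$, the program stores only $O(\nu)$ bits of counters and addresses. All its loops have bounds $2^{O(\nu)}$. This gives the stated size, $k$ and $Q$.

*Completeness.* In each round, challenges are available independently with probability $\theta^u\ge2^{-u}$. The probability that some round has no available challenge is at most
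$$N^2(1-2^{-u})^{2^{2u}}\le N^2e^{-2^u}\le N^2(3/4)^u\le1/20 .$$
If $w\in L$, the player follows the prover of (i) and chooses any available challenge. He wins with probability at least $0.9$.

*Soundness.* Suppose $w\notin L$. The lucky challenges of round $t$ are determined before stage 2, whose addresses have never been probed. Each is therefore available with conditional probability $\theta^u\le(3/4)^u$. Since reads are faithful, (ii) shows that winning requires an available lucky challenge in some round. This has probability at most $N^2\cdot N\cdot(3/4)^u\le1/20$. □

*Proof of Theorem 4.1.* Membership is proved in Section 7.2. For hardness, apply the construction of Section 3 to the game of Lemma 4.3, with $j=0$. Use the sensor from Theorem 3.1, except that $\rho(\mathit{look},z)=1/2$. Then $\lambda=0$ and $\theta=1/2$, so Lemma 3.3 gives $\mathrm{val}=\omega_{1/2}$. □

## 5 Random Masking

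The preceding sensors never show $z$ in the middle of an experiment. Random masking sometimes does, and each such observation can reveal an individual effect. This limits the hardness by an amount that depends on $p$.

**Theorem 5.1 (Planning space).** *For $p$-bounded sensors, $\mathrm{val}$ can be approximated within $\epsilon$ in space $\mathrm{poly}(n,1/p,1/\epsilon)$. Conversely, there is a constant $\alpha>0$ such that no algorithm solves the gap problem for random masking at rate $p$ in space $n^{O(1)}p^{-\alpha}$.*

*Proof.* The upper bound is proved in Section 7.2. For the lower bound, given a ticket game, choose the least $j$ with $2^j\ge20kQ$. Use random masking at rate $p=2^{-j}$. In Lemma 3.3 we then have $q=\lambda=p$, and
$$\theta=1-(1-2^{-j})^{2^j}\in[1/2,3/4],\qquad kQ\lambda\le1/20. \tag{1}$$
For the game of Lemma 4.3, it follows that $\mathrm{val}\ge0.9$ if $w\in L$, and $\mathrm{val}\le0.1$ otherwise.

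By the space hierarchy theorem, some $L$ is decidable in space $2^{|w|}$ but not in space $O(2^{|w|/2})$. Its instances have $n=\mathrm{poly}(|w|)$ and $1/p\le2^{\kappa|w|}$ for a constant $\kappa$. With $\alpha=1/(3\kappa)$, the supposed algorithm would decide $L$ in space $\mathrm{poly}(|w|)\,2^{|w|/3}$, a contradiction. □

The same reduction shows that the gap problem is EXPSPACE-hard for random masking when $p$ is written in binary. Yet it is in PSPACE both when $p=0$ and when $p\ge1/\mathrm{poly}(n)$.

**Memory During Execution.** A *controller* is a policy with finitely many memory states. Its next choice depends only on its memory state, and its next memory state depends only on the current one, the action and the observation. Both may be randomized and arbitrarily hard to compute. Its *memory* is the binary logarithm of the number of states.

**Theorem 5.2 (Agent memory).** *For every $p$-bounded sensor and $0<\epsilon<1$, some safe controller with $\mathrm{poly}(n)/(p\epsilon)$ bits of memory has value at least $\mathrm{val}-\epsilon$. Conversely, for arbitrarily small $p$ there is an instance with random masking at rate $p$, size $\mathrm{polylog}(1/p)$ and $\mathrm{val}\ge0.9$, on which every safe controller of value at least $1/3$ has memory*
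$$\Omega\!\left(\frac{1}{p\log^2(1/p)}\right).$$

*Proof.* The upper bound is proved in Section 7.2. For the lower bound, let $h$ be a power of two. Arrange addresses in $h$ rows of $\log_2h+5$ columns. In phase one, the program probes each address once, with no choices. In phase two, the player chooses and uses one address in each row.

Here $k=O(\log h)$ and $Q=O(h\log h)$. Choose $j$ and $p$ as for (1), so that $h\le1/p=O(h\log^2h)$. The instance has size $\mathrm{polylog}(h)$. Every row receives a ticket with probability at least $1-h\,2^{-\log_2h-5}=31/32$, so $\mathrm{val}\ge0.9$.

Run a safe controller of value at least $1/3$ in $M^*$. With probability at least $1/3-1/20>1/4$, it succeeds without a leak. For each memory state $m$ that occurs at the end of phase one in such a run, fix one such run. Let $X_m$ be the $h$ addresses it uses in phase two.

All runs end phase one in the same world state. Hence any leak-free phase one ending in $m$ can continue, with positive probability, as in the fixed run. Phase two contains no probes, so by Lemma 3.3(a) all of $X_m$ must already be ticketed. For a fixed $m$, this has probability at most $\theta^h\le(3/4)^h$.

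Summing over $m$, the number of memory states is at least $\frac14(4/3)^h$. The memory is therefore $\Omega(h)$, as claimed. □

Consider a compilation into a fully observable problem whose state is updated from the agent's actions and observations. A stationary policy for it is a controller with one bit of memory per compiled fluent. On these instances, any such compilation that is safe and achieves value $1/3$ needs $2^{n^{\Omega(1)}}$ fluents, however much time is spent constructing it.

## 6 Conclusion and Future Work

The contingent problem left by EPI-SAM is no harder than classical planning when each fluent is always or never visible. Intermittent observation of a single fluent makes it NEXP-complete, and lost readings make its approximation EXPSPACE-complete. Under random masking, the observation rate determines the worst-case planning space up to a polynomial, and the agent's memory up to factors polynomial in the input size.

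We have not determined the exact exponent in Theorem 5.1. We also leave open whether the lower bounds of Section 5 persist when the training trajectories are randomly masked at the same rate as the execution.

## 7 Supplementary Material

### 7.1 Knowledge States and Membership in NEXP

The *recency list* of an action sequence keeps only the last occurrence of each action. It is the last appearance record of Gurevich and Harrington [1982]. A fluent's value is set by the last action with an effect on it. Thus the state obtained by applying effects from $I$ depends only on the model $M$ and the recency list $r$. We call this state $s_M(r)$, and write $ra$ for the list after one more action $a$. There are at most $R=(|A|+1)!$ lists.

The *knowledge state* of a history is $(W,r)$, where $W\subseteq V$ consists of the models agreeing with all values shown so far. An action is *allowed* at $(W,r)$ if it is applicable in $s_M(r)$ for every $M\in W$. The choice *done* is allowed if all these states satisfy $G$, and *quit* is always allowed.

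The masking coins do not depend on the model. By induction on its length, a history of allowed choices has the same probability in all $M\in W$, and probability zero in the other models. Hence a policy is safe exactly when it makes only allowed choices.

*Proof of membership in Theorem 3.1.* Take a smallest strong solution. Every branch is followed by some model, and each model follows exactly one branch, so there are at most $|V|$ leaves. No knowledge state repeats on a branch, since the later subtree could replace the earlier one. As $W$ only shrinks, each branch has at most $|V|R$ nodes. We can guess this exponential-size tree and run it in every $M\in V$. □

### 7.2 Approximating the Value

A fluent is *known* at $(W,r)$ if it has the same value in all $s_M(r)$ with $M\in W$. A step with action $a$ is *$f$-open* if $\rho(a,f)>0$ and $f$ is not known at $(W,ra)$. If such a step shows $f$, we call the shown value *informative*. A step is *open* if it is $f$-open for some $f$, and *closed* otherwise. A closed step leaves $W$ unchanged, and its observation has the same distribution in all models of $W$.

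**Lemma 7.1.** *Fix a safe policy and a model in $V$. The expected number of open steps is at most $|V|/\rho_{\min}$, where $\rho_{\min}$ is the least positive sensor entry. For a $p$-bounded sensor, it is at most $2|A||F|/p^2$, and the expected number of informative values is at most $2|A||F|/p$.*

*Proof.* If each trial in an adaptive sequence succeeds with conditional probability at least $p$, then linearity gives $\mathbb E[\text{trials}]\le\mathbb E[\text{successes}]/p$. An open step removes a model from $W$ with probability at least $\rho_{\min}$. This proves the first bound.

Now fix a fluent $f$ that is shown after every action with probability at least $p$. Call an $f$-open step *fresh* if $f$ was known just before it, say with value $v$. If a fresh step with action $a$ shows $f$, all remaining models agree on what $a$ does to the value $v$. The pair $(a,v)$ then never gives another fresh step. So at most $2|A|$ fresh steps show $f$, and the expected number of fresh steps is at most $2|A|/p$.

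The fluent $f$ is known initially, after each informative value of $f$, and after each step that is not $f$-open. Hence the first $f$-open step is fresh, and so is the first one after each informative value of $f$. There are therefore no more informative values of $f$ than fresh steps. The expected number of $f$-open steps is then at most $2|A|/p^2$. Sum over $f$. □

**Lemma 7.2.** *Suppose we are given a bound $K$ on the expected number of open steps, valid for every safe policy and model. Then $\mathrm{val}$ can be approximated within $\epsilon\in(0,1)$ in space $\mathrm{poly}(n,K,1/\epsilon)$.*

*Proof.* Let $\gamma=1/\lceil4/\epsilon\rceil$ and $D=\lceil K/\gamma\rceil$. By Markov's inequality, quitting just before the $(D+1)$st open step costs any safe policy at most $\gamma$ in each model.

*Optimizing for fixed weights.* Give each model a positive weight $\mu(M)$, and let $\mu(W)$ be the total weight of $W$. Write $r\leadsto r'$ if zero or more allowed closed steps lead from $(W,r)$ to $(W,r')$. Define $B_d(W,r)$ as the largest of the following options:

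1. $0$;
2. $\mu(W)$, if *done* is allowed at $(W,r')$ for some $r\leadsto r'$;
3. if $d\ge1$, the sum $\sum_o\pi_a(o)B_{d-1}(W_o,r'a)$, for any $r\leadsto r'$ and any allowed open action $a$ at $(W,r')$.

Here $W_o$ consists of the models of $W$ that agree with observation $o$ after the step, and $o$ ranges over observations with $W_o\ne\emptyset$. The factor $\pi_a(o)$ is the probability that exactly the fluents assigned by $o$ are shown.

We claim that $B_d(W,r)$ is the largest $\mu$-weighted success probability among safe continuations with at most $d$ open steps. Until its first choice other than a closed step, a run has the same distribution in all models of $W$. By induction on $d$, its weighted success is thus at most an average of the options above. Conversely, following the first maximizing option at each stage attains $B_d$.

Let $\sigma_\mu$ be this policy, started with $d=D$, $W=V$ and the empty list. By the truncation bound,
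$$\sum_{M\in V}\mu(M)\,\mathrm{suc}(\sigma_\mu,M)\ \ge\ (\mathrm{val}-\gamma)\,\mu(V). \tag{2}$$

*From weights to the worst case.* We use multiplicative weights [Freund and Schapire, 1999]. Set
$$\mu_1\equiv1,\qquad\sigma_t=\sigma_{\mu_t},\qquad\mu_{t+1}(M)=\mu_t(M)\bigl(1-\gamma\,\mathrm{suc}(\sigma_t,M)\bigr).$$
Run $J=O(|A||F|/\gamma^2)$ rounds, with $J\ge\gamma^{-2}\ln|V|$. By (2), $\mu_{J+1}(V)\le|V|e^{-\gamma J(\mathrm{val}-\gamma)}$. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, every $M$ satisfies
$$\mu_{J+1}(M)\ge\exp\Bigl(-\gamma\sum_t\mathrm{suc}(\sigma_t,M)-\gamma^2J\Bigr).$$
Comparing the two bounds gives $\frac1J\sum_t\mathrm{suc}(\sigma_t,M)\ge\mathrm{val}-3\gamma$. The uniform mixture of the $\sigma_t$ is safe, so its value lies in $[\mathrm{val}-3\gamma,\mathrm{val}]$. We output that value.

*Space.* Represent $W$ by at most $D$ pairs of a recency list and an observation. Enumerating models decides which choices are allowed and open. Savitch's theorem then decides $r\leadsto r'$ in polynomial space. Given a subroutine for $\mu$, depth-first recursion of depth $D$ computes $B_d$, its maximizing options, and $\mathrm{suc}(\sigma_\mu,M)$.

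Weights are recomputed on demand, which nests this procedure $J$ times and multiplies the space by $J$. If $\Delta$ is the product of the sensor's denominators, all weights and values $B_d$ have a common denominator $(\Delta^D/\gamma)^{J+1}$. They therefore have polynomially many bits. □

*Proof of the upper bounds in Theorems 4.1, 5.1 and 5.2.* Lemma 7.1 gives $K=2^{\mathrm{poly}(n)}$ for every sensor, and $K=2|A||F|/p^2$ for $p$-bounded sensors. Lemma 7.2 then gives both space bounds.

For the memory bound, implement the mixture from Lemma 7.2. The controller stores $t$, $d$, the current recency list, and the option it is following. It also stores each informative value with its fluent and recency list. These records determine $W$ and take $\mathrm{poly}(n)$ bits each. The controller quits if it needs more than $2|A||F|/(p\gamma)$ records. By Lemma 7.1 and Markov's inequality this costs at most $\gamma$, for a total loss of at most $4\gamma\le\epsilon$. □

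Finally, consider the first row of Table 1, where the sensor is $1$-bounded. The count in Lemma 7.1 then holds on every run, so there are at most $2|A||F|$ open steps. A strong solution exists exactly when the recursion above, with unit weights and this depth, returns $|V|$. This test takes polynomial space. PSPACE-hardness follows from Bylander [1994], because two fully observed trajectories per action, chosen as in Section 3, specify any classical problem.
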